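# Locally stationary quantile autoregression under light and heavy tails: limit laws, optimal rates and bootstrap inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Felix, La Vecchia, Liu and Ma (2023) state a central limit theorem for local polynomial autoregression quantiles, assuming mixing and more than four moments. We develop the theory of the same estimator under a weak tail condition, which covers every law with finite variance and every regularly varying tail of positive index. The first part of the paper finds the limit law. A Gaussian limit at the usual rate holds when the variance is finite; otherwise the slopes converge faster. The second part shows that, with a data-driven bandwidth, the slope estimator attains the minimax rate. For smoothness $\beta$ and tail index $\kappa<2$, this rate is $n^{-\beta/(\kappa\beta+1)}$. We also construct asymptotically exact confidence intervals that require no knowledge of the tails.

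## 1 Introduction

Quantile methods are often chosen because the data have heavy tails. For time-varying autoregressions, however, the available limit theorems either exclude such tails or downweight the large observations. We show that neither is needed, and that downweighting can cost a power of the sample size. Two lines of work lead to this question.

### 1.1 Local autoregression quantiles with finite moments

Local stationarity (Dahlhaus, 1997) allows time-varying parameters to be estimated from a short window. Quantile methods in this framework include those of Zhou and Wu (2009) and Wu and Zhou (2017). Xu et al. (2022) prove asymptotic normality of the local linear autoregression quantile. Theorem 2 of Felix et al. (2023) treats polynomials of any degree, under $4+2\epsilon$ moments, a mixing condition and a smooth innovation density. Gao et al. (2026) cover vector models with dependent errors, assuming at least four moments. The normalisation is $\sqrt{nb}$ throughout, where $b$ is the bandwidth. It corresponds to the classical minimax rate $n^{-\beta/(2\beta+1)}$; see Moulines et al. (2005).

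### 1.2 Autoregression with infinite variance

For constant coefficients and regularly varying tails, Davis et al. (1992) show that M-estimators and least absolute deviation estimators converge faster than $\sqrt n$. The limit minimises a functional of a Poisson process, and the Poisson part of our limit is modelled on theirs. Inference has used resamples of smaller size (Davis and Wu, 1997) or self-weighting (Ling, 2005).

The closest result for time-varying coefficients is due to Akashi et al. (2026). Their self-weighted local median estimator is asymptotically normal at rate $\sqrt{nb}$ when $nb^3\to0$, and they leave the choice of an optimal weight open.

We keep the unweighted estimator and prove three results.

- **Theorem 1** gives its limit law, including the smoothing bias and the endpoints of the time interval. The innovations need not lie in any domain of attraction; in that case the theorem describes all subsequential limits.
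- **Theorem 2** identifies the minimax rate for the slopes and shows that the estimator attains it. As far as rates are concerned, the constant weight is therefore optimal.
- **Theorem 3** validates one bootstrap for all these laws. It uses the principle, developed by Cavaliere and Georgiev (2020), that a bootstrap with a random limit can still give correct coverage.

The lower bound and the bootstrap also require finite Fisher information. All proofs are in the Appendix.

## 2 Limit theory

### 2.1 A motivating example

The following heuristic explains the rates. Let $X_i=\phi(i/n)X_{i-1}+\varepsilon_i$, with $\phi$ Lipschitz and Cauchy innovations. A window of $nb$ observations around $u$ contains a value $X_{i-1}$ of order $nb$. At that index,
$$X_i/X_{i-1}=\phi(u)+O(b)+O_P\{1/(nb)\}.$$
The choice $b=n^{-1/2}$ gives an error of order $n^{-1/2}$. An estimator with stochastic error $(nb)^{-1/2}$ reaches only $n^{-1/3}$. Thus a few observations carry most of the information, and the criterion cannot be expected to be asymptotically quadratic.

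### 2.2 Autoregression quantile estimation

*Key notions.* Fix $\tau\in(0,1)$ and $u\in[0,1]$. The model is
$$X_i=\theta(i/n)^\top U_i+\varepsilon_i,\qquad U_i=(1,X_{i-1},\dots,X_{i-p})^\top,\qquad 1\le i\le n,\tag{1}$$
where $\theta=(\alpha,\phi^\top)^\top$ consists of an intercept and $p$ slopes. Let $A(t)$ be the companion matrix of $\phi(t)$.

**Assumption 1.**
(i) The $\varepsilon_i$ are i.i.d. with distribution function $F$, where $F(0)=\tau$ and the derivative $f_0=F'(0)$ exists and is positive.
(ii) The initial vector $(X_0,\dots,X_{1-p})$ is observed, tight in $n$ and independent of the innovations. Its law does not depend on $\theta$.
(iii) The function $\theta$ is continuous, and every $A(t)$ has spectral radius at most $\lambda<1$.

We allow $\theta$ to depend on $n$. In that case the functions must be uniformly bounded and equicontinuous, with a common $\lambda$, and $\theta(u)$ must converge. Write $\bar\theta$ for the limit of $\theta(u)$ and $A$ for its companion matrix. With $\mathbf e_1$ the first unit vector, put
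$$c_j=A^j\mathbf e_1,\qquad \Sigma=\sum_{j\ge0}c_jc_j^\top .$$
The matrix $(c_0,\dots,c_{p-1})$ is triangular with unit diagonal, so $\Sigma$ is positive definite.

The tails enter through the function
$$\Psi(t)=E\min(t^2\varepsilon_1^2,1).$$

**Assumption 2.** There are $C,\gamma>0$ such that $\Psi(st)\le Cs^\gamma\Psi(t)$ for all $s,t\in(0,1]$.

This holds when the variance is finite, since then $\Psi(t)\asymp t^2$. By Karamata's theorem and Potter's bounds (Bingham et al., 1987), it also holds in the domain of attraction of the normal law, and whenever $P(|\varepsilon_1|>x)$ is comparable to a regularly varying function of negative index. The mean need not exist.

Assumption 2 gives a finite moment of some positive order. Hence (1) with constant parameter $\bar\theta$ has a stationary solution, whose regressors we denote by $U_i(u)$. When the variance is finite, put $\Gamma(u)=E[U_i(u)U_i(u)^\top]$. This matrix is positive definite because $\Sigma$ is.

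*Estimation method.* Let $I$ be $[-1,1]$, $[0,1]$ or $[-1,0]$, according as $0<u<1$, $u=0$ or $u=1$. Put
$$N=nb,\qquad v_i=(i/n-u)/b,\qquad W=\{1\le i\le n:|v_i|\le1\}.$$
Let $\mathcal P$ be the space of $\mathbb R^{p+1}$-valued polynomials of degree at most $k\ge0$, and let $\rho_\tau(x)=x(\tau-\mathbf 1\{x<0\})$. After a reparametrisation, the estimator of Felix et al. (2023) is
$$\hat\theta(u)=\hat q(0),\qquad \hat q\in\operatorname*{argmin}_{q\in\mathcal P}\sum_{i\in W}K(v_i)\,\rho_\tau\{X_i-U_i^\top q(v_i)\}.\tag{2}$$
Any measurable minimiser may be used.

**Assumption 3.** The kernel $K$ is continuous and nonnegative on $I$, with $\int_IK>0$. Moreover $b\to0$ and $N\to\infty$.

*Normalisation.* If the variance is finite, set $a_n=\sqrt N$. Otherwise take any $a_n$ with $N\Psi(1/a_n)\asymp1$. In the latter case $a_n/\sqrt N\to\infty$, because $\Psi(t)/t^2\to\infty$ as $t\to0$. Let $D_n=\operatorname{diag}(\sqrt N,a_n,\dots,a_n)$.

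Consider the weak convergence of finite measures
$$N\min(x^2,1)\,P(\varepsilon_1/a_n\in dx)\ \Rightarrow\ \sigma^2\delta_0(dx)+\min(x^2,1)\,\nu(dx),\tag{3}$$
where $\nu$ is a measure on $\mathbb R\setminus\{0\}$. By Lemma 1 below, every subsequence has a further subsequence along which (3) holds. If the variance is finite, (3) holds with $\nu=0$, and we set $G=\Gamma(u)$. Otherwise we set $G=\operatorname{diag}(1,\sigma^2\Sigma)$.

For the bias, choose $T_n\in\mathcal P$ with $T_n(0)=\theta(u)$, typically a Taylor polynomial, and put
$$g_n(v)=D_n\{\theta(u+bv)-T_n(v)\},\qquad v\in I.$$

*The limit criterion.* Take three independent objects:

- a Poisson process $\Pi=\{(V_m,J_m)\}$ on $I\times(\mathbb R\setminus\{0\})$ with intensity $dv\,\nu(dx)$, numbered so that $|J_1|\ge|J_2|\ge\cdots$;
- i.i.d. variables $e_l\sim F$, indexed by pairs $l=(m,j)$ with $j\ge0$;
- a standard $(p+1)$-dimensional Brownian motion $B$.

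For $l=(m,j)$ write $V_l=V_m$ and $z_l=(0,J_mc_j^\top)^\top$. Let $\bar\rho(e,t)=\rho_\tau(e-t)-\rho_\tau(e)$. For $h\in\mathcal P$ and continuous $g$, define
$$\begin{aligned}L(h)={}&\frac{f_0}2\int_IK\,(h-g)^\top G\,(h-g)\,dv-\sqrt{\tau(1-\tau)}\int_IK\,(h-g)^\top G^{1/2}\,dB\\&+\sum_lK(V_l)\,\bar\rho\{e_l,\ z_l^\top(h-g)(V_l)\}.\end{aligned}\tag{4}$$
The pairs are summed in any fixed order. The series records the large innovations and their propagation through the autoregression.

**Theorem 1.** *Suppose that Assumptions 1–3 and (3) hold, and that $g_n\to g$ uniformly on $I$. Then, almost surely, $L$ is finite and convex and has a unique minimiser $h^\star$. Moreover,*
$$D_n\{\hat\theta(u)-\theta(u)\}\ \to^{\mathcal D}\ h^\star(0).$$

To state the main special cases, let $\mathbf p(v)=(1,v,\dots,v^k)^\top$. The equivalent kernel (Fan and Gijbels, 1996) and the associated constants are
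$$K^*(v)=\mathbf p(0)^\top\Big(\int_I\mathbf p\mathbf p^\top K\Big)^{-1}\mathbf p(v)K(v),$$
$$\mathcal B=\frac{\theta^{(k+1)}(u)}{(k+1)!}\int_Iv^{k+1}K^*,\qquad \mathcal V=\frac{\tau(1-\tau)}{f_0^2}\int_I(K^*)^2 .$$

**Corollary.** *Let Assumptions 1–3 hold with a fixed $\theta\in C^{k+1}[0,1]$.*

*(i) If the variance is finite and $nb^{2k+3}=O(1)$, then*
$$\sqrt{nb}\,\{\hat\theta(u)-\theta(u)-b^{k+1}\mathcal B\}\to^{\mathcal D}\mathcal N\{0,\mathcal V\,\Gamma(u)^{-1}\}.\tag{5}$$
*If the variance is finite and $nb^{2k+3}\to\infty$, then $b^{-(k+1)}\{\hat\theta(u)-\theta(u)\}\to_P\mathcal B$.*

*(ii) Let $F$ have infinite variance and lie in the domain of attraction of the normal law. If $N\Psi(1/a_n)=1$ and $a_nb^{k+1}=O(1)$, then (5) holds with $D_n$ in place of $\sqrt{nb}$ and $\operatorname{diag}(1,\Sigma)$ in place of $\Gamma(u)$.*

*(iii) Let $P(|\varepsilon_1|>x)$ be regularly varying with index $-\kappa\in(-2,0)$, and let $P(\pm\varepsilon_1>x)/P(|\varepsilon_1|>x)\to w_\pm$. Suppose that $NP(|\varepsilon_1|>a_n)\to1$ and $a_nb^{k+1}\to c<\infty$. Then Theorem 1 holds with*
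$$\sigma=0,\qquad \nu(dx)=\kappa\, w_{\operatorname{sign}x}|x|^{-\kappa-1}dx,\qquad g(v)=\frac{c\,v^{k+1}}{(k+1)!}\big(0,\phi^{(k+1)}(u)^\top\big)^\top.$$
*The limit of the intercept is $\mathcal N(0,\mathcal V)$ and is independent of the limit of the slopes.*

*(iv) If the variance is infinite and $a_nb^{k+1}=O(1)$, then $\sqrt{nb}\,\{\hat\phi(u)-\phi(u)\}\to_P0$.*

**Remark.** First, (i) and (iv) show that, within Assumption 2, finite variance is necessary and sufficient for (5) to hold over the stated range of bandwidths. No mixing condition and no density are needed.

Second, for $k\le1$, interior $u$ and a symmetric kernel integrating to one, we have $K^*=K$. Then (5) is the formula of Xu et al. (2022) and Felix et al. (2023). For $k\ge2$ the latter paper keeps $K$ in place of $K^*$. This needs correction, because the limiting Hessian is no longer block diagonal. For the biweight kernel and $k=2$, the variance factor is $805/572$ and not $5/7$. Their statement also allows $nb^{2k+4}\to0$, but their proof uses $nb^{2k+3}\to0$, which (5) covers.

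Third, in (iii) the Taylor remainder enters inside a nonquadratic criterion, so the formula for $\mathcal B$ no longer describes the effect of smoothing.

## 3 Optimal rates and inference

### 3.1 The minimax rate

For $\beta>0$ put $k_\beta=\lceil\beta\rceil-1$. The Hölder norm of $\theta$ is the sum of the supremum norms of its derivatives of order $0,\dots,k_\beta$ and the $(\beta-k_\beta)$-Hölder constant of the last one. Let $\mathcal H=\mathcal H(\beta,C_H,\lambda)$ be the set of $\theta$ with Hölder norm at most $C_H>0$ and spectral radii at most $\lambda\in(0,1)$.

Define $r_n$ by
$$n\,r_n^{1/\beta}\,\Psi(r_n)=1.\tag{6}$$

| Innovations | Order of $r_n$ |
|---|---|
| finite variance | $n^{-\beta/(2\beta+1)}$ |
| $P(\lvert\varepsilon_1\rvert>x)\asymp x^{-2}$ | $(n\log n)^{-\beta/(2\beta+1)}$ |
| $P(\lvert\varepsilon_1\rvert>x)\asymp x^{-\kappa}$, $0<\kappa<2$ | $n^{-\beta/(\kappa\beta+1)}$ |

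An empirical version of (6) selects the bandwidth. Fix $u_0\in(0,1]$, put $n_0=\lceil u_0n\rceil$, and let
$$\hat\Psi(t)=t^2+\frac1{n_0}\sum_{i=1}^{n_0}\min(t^2X_i^2,1),\qquad \hat b=\min\{b\in\{1,\tfrac12,\tfrac14,\dots\}:nb\,\hat\Psi(b^\beta)\ge1\}.$$
This rule uses $\beta$ but nothing about $F$. The lower bound needs one more condition.

**Assumption 4.** $F$ has an absolutely continuous density $f$ with $\mathcal I=\int (f')^2/f<\infty$.

**Theorem 2.** *Let Assumptions 1(i), 1(ii) and 2 hold, and let $K$ be as in Assumption 3.*

*(i) If $k\ge k_\beta$, the estimator (2) with bandwidth $\hat b$ satisfies*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\mathcal H}P_\theta\{|\hat\phi(u)-\phi(u)|>xr_n\}=0.$$

*(ii) Under Assumption 4, there is $\delta>0$ such that, for $j=1,\dots,p$,*
$$\liminf_{n\to\infty}\ \inf_T\ \sup_{\theta\in\mathcal H}P_\theta\{|T-\phi_j(u)|\ge\delta r_n\}\ge1/4 .$$
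*The infimum is over all estimators, including those that use $F$.*

For Cauchy innovations and Lipschitz coefficients, $r_n\asymp n^{-1/2}$. The theorem of Akashi et al. (2026) gives an error of larger order than $n^{-1/3}$ in this case.

### 3.2 Bootstrap intervals

The limit in Theorem 1 depends on $\nu$ and on the whole of $F$. We therefore keep the regressors fixed and resample smoothed residuals. Smoothing residuals is a familiar device in median regression; see De Angelis et al. (1993).

*Step 1.* Compute the residuals $\hat\varepsilon_i=X_i-U_i^\top\hat q(v_i)$ for $i\in W$, and their Gaussian kernel density estimate with bandwidth $N^{-1/5}$. Shift this density so that its $\tau$-quantile is zero, and draw i.i.d. variables $\varepsilon_i^*$ from it.

*Step 2.* Let $q^*$ minimise $\sum_{i\in W}K(v_i)\rho_\tau\{\varepsilon_i^*-U_i^\top q(v_i)\}$ over $\mathcal P$. Let $t_j^*(x)$ be the $x$-quantile, given the data, of the $j$th coordinate of $q^*(0)$. For $\pi\in(0,1)$ put
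$$\mathcal C_j=\big[\hat\theta_j(u)-t_j^*(1-\pi/2),\ \hat\theta_j(u)-t_j^*(\pi/2)\big].$$

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold with $\theta$ fixed.*

*(i) Suppose that Assumption 3 holds and $g_n\to0$ uniformly. Then $P\{\theta_j(u)\in\mathcal C_j\}\to1-\pi$ for every coordinate. The length of $\mathcal C_j$ is $O_P(N^{-1/2})$ for the intercept and $O_P(1/a_n)$ for the slopes.*

*(ii) Suppose that $u_0<u$ and that $\theta(u+s)$ differs by $o(|s|^\beta)$ from a polynomial of degree at most $k$. With the same kernel and the bandwidth $\hat b$, the coverage tends to $1-\pi$, and the intervals for the slopes have length $O_P(r_n)$.*

Condition (3) is not assumed here. The intervals are therefore valid even if the estimator has different limits along different subsequences. Part (ii) applies, for instance, when $\theta\in C^k[0,1]$ and $\beta=k\ge1$. The coverage statement is for each fixed $\theta$ and is not uniform over $\mathcal H$.

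## 4 Conclusion

Under Assumption 2, the local polynomial autoregression quantile needs no protection against heavy tails. Its slopes attain the rate (6), which is optimal when the Fisher information is finite, and one bootstrap serves both the Gaussian and the Poisson regimes. Our results are pointwise in time, assume i.i.d. innovations, and take the smoothness as known. Simultaneous bands, dependent errors and adaptation to $\beta$ under infinite variance are not treated.

## 5 Appendix

For an array indexed by $W$, write $\|x\|=(\sum_{i\in W}|x_i|^2)^{1/2}$. Put
$$i_0=\min W-1,\qquad A_i=A(i/n),\qquad \mathbf X_i=(X_i,\dots,X_{i-p+1})^\top,\qquad \psi(e)=\tau-\mathbf 1\{e\le0\}.$$
By conditioning and tightness, it suffices to prove each result for every bounded deterministic sequence of initial vectors. Constants $C$ may change from line to line, and $n$ is large.

We use the following **convexity lemma** (Davis et al., 1992, Lemma 2.2; see also Kato, 2009). Suppose that random convex functions on a Euclidean space converge, in finite-dimensional distributions, to a finite convex function with an almost surely unique minimiser. Then any measurable minimisers converge in law to that minimiser.

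### 5.1 Preliminary lemmas

**Lemma 1.**
*(a) There is $\lambda_1<1$ with $|A_iA_{i-1}\cdots A_{i-j+1}|+|A^j|\le C\lambda_1^j$. Consequently, if $d_i=A_id_{i-1}+w_i$ on $W$, then $\|d\|\le C(|d_{i_0}|+\|w\|)$. The same holds with $A$ in place of $A_i$.*

*(b) $E\min(t^2X_i^2,1)\le C\Psi(t)$ for all $i$ and all $t\le1$.*

*(c) $\|\varepsilon\|=O_P(a_n)$. The measures in (3) are relatively compact, and every limit has $\sigma>0$ or $\nu$ of infinite mass.*

*The constants in (a) and (b) are uniform over $\mathcal H$.*

*Proof.* (a) This is the usual stability argument; compare Moulines et al. (2005). The matrices lie in a compact set on which the spectral radius is at most $\lambda$. Cauchy's formula on the circle of radius $(1+\lambda)/2$ gives one $m$ such that all their $m$th powers have norm at most $1/4$. By equicontinuity, products of $m$ consecutive $A_i$ have norm at most $1/2$. This proves the first claim, and Young's convolution inequality gives the second.

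(b) By (a), $|X_i|\le C+C\sum_j\lambda_1^j|\varepsilon_{i-j}|$. The map $Y\mapsto\{E\min(t^2Y^2,1)\}^{1/2}$ is subadditive. Also $\Psi(st)\le s^2\Psi(t)$ for $s\ge1$, which gives $t^2\le C\Psi(t)$. Hence
$$\{E\min(t^2X_i^2,1)\}^{1/2}\le Ct+C\sum_j\lambda_1^{j\gamma/2}\Psi(t)^{1/2}\le C\Psi(t)^{1/2}.$$

(c) The total mass in (3) is $N\Psi(1/a_n)\asymp1$. For $R\ge1$,
$$NP(|\varepsilon_1|>Ra_n)\le N\Psi\{1/(Ra_n)\}\le CR^{-\gamma}.$$
This gives relative compactness and $\max_W|\varepsilon_i|=O_P(a_n)$. Since $E\sum_W\min(\varepsilon_i^2/a_n^2,1)=O(1)$, we get $\|\varepsilon\|=O_P(a_n)$. Finally, under (3),
$$\sigma^2R^2+\int\min(R^2x^2,1)\,\nu(dx)=\lim_n N\Psi(R/a_n)\ge R^\gamma/C .$$
This is impossible for large $R$ if $\sigma=0$ and $\nu$ is finite. ∎

The next lemma shows that the criterion is continuous in the norm $\|\cdot\|$, without any moments. To cover the bootstrap as well, we allow errors of the following kind.

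**(F)** The variables $e_i$, $i\in W$, are adapted to a filtration $(\mathcal F_i)$. Each $e_i$ is independent of $\mathcal F_{i-1}$ and has distribution function $F_n$. Moreover $F_n\Rightarrow F$, $F_n(0)=\tau$, and $\{F_n(t_n)-\tau\}/t_n\to f_0$ whenever $0\ne t_n\to0$.

Condition (F) implies $|F_n(t)-\tau|\le C|t|$ for all $t$ and all large $n$.

**Lemma 2.** *Under (F), let $t,t'$ be predictable arrays. For $x>0$ and $0<\delta\le1\le R$,*
$$P\Big\{\Big|\sum_WK(v_i)[\bar\rho(e_i,t_i)-\bar\rho(e_i,t_i')]\Big|>x\Big\}\le \frac{CR\delta}x+P(\|t\|>R)+P(\|t-t'\|>\delta).$$

*Proof.* Set both arrays to zero from the first index at which the running sum of $t_i^2$ exceeds $R^2$, or that of $(t_i-t_i')^2$ exceeds $\delta^2$. This preserves predictability. It changes the arrays only on the two exceptional events.

We have $\bar\rho(e,t)=\int_0^t(\mathbf 1\{e\le s\}-\tau)\,ds$. The $i$th summand is therefore at most $C|t_i-t_i'|$ in absolute value, and its conditional mean is at most $C(|t_i|+|t_i'|)|t_i-t_i'|$ in absolute value. The conditional means thus contribute at most $CR\delta$, and the martingale part has $L^2$ norm at most $C\delta$. Apply Markov's inequality. ∎

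**Lemma 3.** *Almost surely, $L$ is finite and convex and has a unique minimiser.*

*Proof.* Let $Q(h)$ be the series in (4). Since $\int\min(x^2,1)\,d\nu<\infty$, we have $\sum_l|z_l|^2<\infty$ almost surely. Given $\Pi$, the terms of $Q(h)$ are independent, with means and variances $O(|z_l|^2)$. The series therefore converges almost surely on a countable dense set of $h$. By convexity it converges locally uniformly (Rockafellar, 1970, Theorem 10.8).

If $G$ is positive definite, $L$ is strongly convex and the claim follows. Otherwise $\sigma=0$, and $\nu$ has infinite mass by Lemma 1. Then $L$ is a strictly convex quadratic in the intercept polynomial, plus $Q$, which involves only the slopes. From now on all polynomials have zero intercept component.

Infinitely many distinct $V_m$ satisfy $K(V_m)>0$. A nonzero polynomial vanishes at no more than $k$ of them, and $c_0,\dots,c_{p-1}$ span $\mathbb R^p$. Hence, almost surely,
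$$\text{for every }d\ne0,\qquad K(V_l)\,z_l^\top d(V_l)\ne0\ \text{ for infinitely many }l.\tag{7}$$

*Existence.* Split $Q$ into the sum over its first $R$ terms and a convex remainder $Q^R$. For $d\ne0$,
$$\lim_{t\to\infty}Q(td)/t\ \ge\sum_{\text{first }R\text{ terms}}K(V_l)\rho_\tau\{-z_l^\top d(V_l)\}+Q^R(d)-Q^R(0).$$
The sum is nondecreasing in $R$ and, by (7), eventually positive. The last difference tends to zero. Thus $Q$ tends to infinity along every ray from the origin and, being convex, attains its minimum.

*Uniqueness when $\int_{|x|\le1}|x|\,d\nu=\infty$.* Fix $j<p$, rationals $s<s'$, and an interval $O\subset\{K>0\}$ with distinct rational endpoints. As $x\to0$,
$$P(\varepsilon_1/x\in[s,s'])\ge|F(xs')-F(xs)|\sim f_0(s'-s)|x|.$$
So the number of $m$ with $V_m\in O$ and $e_{(m,j)}/J_m\in[s,s']$ is Poisson with infinite mean. Almost surely it is positive for all of these countably many choices.

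Let $h\ne h'$. After exchanging them if necessary, some choice satisfies
$$(0,c_j^\top)(h-g)<s<s'<(0,c_j^\top)(h'-g)\quad\text{on }O.$$
A corresponding term of $Q$ has a kink strictly between $h$ and $h'$, and the rest of $Q$ is convex. Hence $Q$ is not affine on any segment.

*Uniqueness when $\int_{|x|\le1}|x|\,d\nu<\infty$.* Now $\sum_l|z_l|<\infty$. Fix an open ball of integer radius, and let $C_0$ bound $\sup_I|h-g|$ on it. Given $\Pi$, the set $S=\{l:|e_l|\le C_0|z_l|\}$ is finite by the Borel–Cantelli lemma. Condition on $\Pi$, $S$ and $(e_l)_{l\in S}$.

On the ball, the terms outside $S$ sum to a constant plus the linear form
$$\Lambda(h)=-\sum_{l\notin S}\psi(e_l)K(V_l)z_l^\top h(V_l).$$
The signs of these $e_l$ are conditionally independent, and their probabilities of being negative tend to $\tau$. By a theorem of Lévy (1931), a convergent series of independent variables has no atoms if the product of their largest atom probabilities is zero. By (7), $\Lambda(d)$ therefore has no atoms for each fixed $d\ne0$.

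For each $S'\subset S$ for which it is possible, fix $d_{S'}\ne0$ with $z_l^\top d_{S'}(V_l)=0$ for all $l\in S'$. Suppose that a segment of minimisers lies in the ball. Consider the sets
$$\{h:z_l^\top(h-g)(V_l)=e_l\},\qquad l\in S.$$
Choose a point of the segment such that every one of these sets containing the point contains the whole segment. Let $S'$ index the sets containing the point. Then $d_{S'}$ exists, since the direction of the segment is a candidate.

Near the chosen point, $Q$ is affine in the direction $d_{S'}$, so its slope in that direction is zero. This forces $\Lambda(d_{S'})$ into a finite set determined by the conditioning, an event of probability zero. There are finitely many $S'$ and countably many balls, so the minimiser is unique. ∎

### 5.2 Proof of Theorem 1

For a design $\xi$ and errors $e$, put
$$L_n(h;\xi,e)=\sum_{i\in W}K(v_i)\,\bar\rho\{e_i,\ \xi_i^\top(h-g_n)(v_i)\}.$$
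With $\xi_i=D_n^{-1}U_i$, the polynomial $\hat h_n=D_n(\hat q-T_n)$ minimises $L_n(\cdot;\xi,\varepsilon)$, and $\hat h_n(0)=D_n\{\hat\theta(u)-\theta(u)\}$.

**1st step: designs whose large entries are nonrandom.** Fix a realisation of $\Pi$ with $\sum_l|z_l|^2<\infty$, and consider the following condition.

**(D)** There are nonrandom finite sets $\mathcal R_n$ of pairs and nonrandom injections $\iota=\iota_n:\mathcal R_n\to W$. Each $l$ eventually belongs to $\mathcal R_n$, and $v_{\iota(l)}\to V_l$. The array $\zeta_i=\xi_i-\sum_{l\in\mathcal R_n}z_l\mathbf 1\{\iota(l)=i\}$ satisfies, for every continuous $w$,
$$\max_W|\zeta_i|\to_P0,\qquad \sum_Ww(v_i)\zeta_i\zeta_i^\top\to_PG\int_Iw.\tag{8}$$

Note that (8) is unaffected by adding to $\zeta$ an array of norm $o_P(1)$.

**Lemma 4.** *If $e$ satisfies (F), and $\xi$ is predictable and satisfies (D), then the finite-dimensional distributions of $L_n(\cdot;\xi,e)$ converge to those of $L$ given $\Pi$.*

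*Proof.* Since $\|\xi\|=O_P(1)$, Lemma 2 allows us to replace $g_n$ by $g$. For a finite set $\mathcal R$ of pairs, let $\xi_i^0=z_l$ if $i=\iota(l)$ with $l\in\mathcal R$, and let $\xi_i^0=\zeta_i$ otherwise. Then
$$\|\xi-\xi^0\|^2\le\sum_{l\notin\mathcal R}|z_l|^2+o_P(1).$$
By Lemma 2 and the standard approximation theorem (Billingsley, 1999, Theorem 3.2), it suffices to prove the claim for $\xi^0$, with the series in (4) restricted to $\mathcal R$.

The terms with $i\in\iota(\mathcal R)$ converge jointly to the terms of that finite series, because $F_n\Rightarrow F$. For the other indices put $t_i=\zeta_i^\top(h-g)(v_i)$, and use the identity of Knight (1998):
$$\bar\rho(e_i,t_i)=-t_i\psi(e_i)+R_i,\qquad R_i=\int_0^{t_i}(\mathbf 1\{e_i\le s\}-\mathbf 1\{e_i\le0\})\,ds\in[0,|t_i|].$$
By (F) and (8), $E(R_i\mid\mathcal F_{i-1})=\{f_0/2+o_P(1)\}t_i^2$ uniformly in $i$. The conditional variances sum to at most $C\max|t_i|\,\|t\|^2=o_P(1)$. Stopping as in Lemma 2, we find that $\sum K(v_i)R_i$ converges in probability to the quadratic term of (4).

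The martingale $-\sum K(v_i)t_i\psi(e_i)$ has increments bounded by $C|\zeta_i|$, so the conditional Lindeberg condition holds. By (8), its conditional covariances for different $h$ converge to those of the stochastic integral in (4). The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), after the same stopping, gives convergence to that integral.

It remains to prove asymptotic independence from $(e_{\iota(l)})_{l\in\mathcal R}$. Add these variables to every $\mathcal F_i$. Each remaining $e_i$ is still independent of the enlarged past. The preceding argument thus gives the same Gaussian limit under any change of measure whose density is a uniformly bounded function of the added variables. This is the required independence. ∎

**2nd step: the autoregressive design.** A large innovation acts both as an error and as part of later regressors. The next lemma separates these two roles. From now on $\xi_i=D_n^{-1}U_i$.

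**Lemma 5.** *One can construct, on one probability space, the process $\Pi$, the data for every $n$, variables $\varepsilon_i'$, and $\sigma$-fields $\mathcal A_n$ containing the information in $\Pi$ and in the data before $W$, such that:*

*(a) given $\mathcal A_n$, the $\varepsilon_i'$ satisfy (F) with $F_n=F$, for a filtration that makes $\xi$ predictable;*

*(b) all the convergences in (D) hold in probability, with $\mathcal R_n$ and $\iota$ measurable with respect to $\mathcal A_n$;*

*(c) $\sum_W|\xi_i|\mathbf 1\{\varepsilon_i\ne\varepsilon_i'\}\to_P0$.*

*Proof.* Lemma 1 gives $\|U(u)\|=O_P(a_n)$. The difference $d_i=\mathbf X_i-\mathbf X_i(u)$ from the stationary solution has $d_{i_0}=O_P(1)$, and
$$d_i=A_id_{i-1}+\mathbf e_1\{\theta(i/n)-\bar\theta\}^\top U_i(u).$$
Since $\max_W|\theta(i/n)-\bar\theta|\to0$, Lemma 1(a) yields
$$\|\xi-D_n^{-1}U(u)\|\to_P0.\tag{9}$$

*Finite variance.* Here $\Pi$ is empty. Take $\varepsilon'=\varepsilon$ and $\mathcal R_n=\emptyset$, and let $\mathcal A_n$ be generated by the data before $W$. Square integrability gives $\max_W|U_i(u)|=o_P(\sqrt N)$. The ergodic theorem gives the second part of (8) for $U(u)/\sqrt N$, first for step functions $w$ and then for continuous $w$. Now use (9).

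*Infinite variance.* Put $y_i=\varepsilon_i/a_n$ on $W$ and $y_i=0$ elsewhere, and let $(c*y)_i=\sum_{j\ge0}c_jy_{i-1-j}$. By Lemma 1(a), the array $\mathbf X_{i-1}(u)/a_n-(c*y)_i$ has norm at most $C(\sqrt N+|\mathbf X_{i_0}(u)|)/a_n=o_P(1)$. By (9), we may therefore check (b) for the design $(N^{-1/2},(c*y)_i^\top)^\top$.

Fix $\eta\in(0,1)$ such that $\pm\eta$ are not atoms of $\nu$. By (3) and the Poisson limit theorem, the points $(v_i,y_i)$ with $|y_i|>\eta$ converge in law to the finitely many points of $\Pi$ with $|J_m|>\eta$. Also, for $i\in W$,
$$NP(|y_i|>\eta)=O(1),\qquad NE[y_i^2\mathbf 1\{|y_i|\le\eta\}]\to\sigma^2+\int_{|x|\le\eta}x^2\,d\nu.$$

Apply Skorokhod's representation for each term of a sequence of such $\eta$ decreasing to zero, and take a sufficiently slow diagonal $\eta_n\to0$. Write
$$y_i^>=y_i\mathbf 1\{|y_i|>\eta_n\},\qquad y_i^\le=y_i-y_i^>,\qquad p_n=P(|\varepsilon_1|>\eta_na_n).$$
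The diagonal can be chosen so that
$$NE(y_i^\le)^2\to\sigma^2,\qquad \sqrt N\,p_n\to0.\tag{10}$$
It also provides couplings of $y^>$ and $\Pi$ with the following property. Let $m_n=\#\{m:|J_m|>\eta_n\}$. With probability tending to one, the support of $y^>$ can be listed as $i_1,\dots,i_{m_n}$, and
$$\sum_{m\le m_n}\big(|v_{i_m}-V_m|+|y_{i_m}-J_m|\big)\to_P0.\tag{11}$$
Drawing from the conditional laws given $\Pi$, we may use the same $\Pi$ for all $n$.

Generate the innovations outside $W$ independently. Let $\mathcal A_n$ be generated by $\Pi$, $y^>$, the labels $i_m$ and the data before $W$. Independently of all this, draw independent variables $\varepsilon_i'\sim F$ and $\varepsilon_i''$, where $\varepsilon_i''$ has the law of $\varepsilon_1$ given $|\varepsilon_1|\le\eta_na_n$. For $i\in W$ set
$$\varepsilon_i=\begin{cases}a_ny_i^>,&y_i^>\ne0,\\ \varepsilon_i',&y_i^>=0\text{ and }|\varepsilon_i'|\le\eta_na_n,\\ \varepsilon_i'',&\text{otherwise.}\end{cases}$$
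These variables are i.i.d. with law $F$. Statement (a) holds for $\mathcal F_i=\mathcal A_n\vee\sigma(\varepsilon_s',\varepsilon_s'':s\le i)$.

Unconditionally, the pairs $(\varepsilon_i,\varepsilon_i')$ are i.i.d., with $P(\varepsilon_i\ne\varepsilon_i')\le2p_n$. In the filtration generated by these pairs and the earlier data, the sum in (c) has compensator at most $Cp_n\sqrt N\|\xi\|=o_P(1)$. Stopping the compensator and applying Markov's inequality proves (c).

For (b), put
$$\mathcal R_n=\{(m,j):m\le\min(s_n,m_n),\ j<s_n\},\qquad \iota(m,j)=i_m+1+j.$$
The $V_m$ are distinct interior points of $I$. Hence, if the integers $s_n$ tend to infinity slowly enough, $\iota$ is an injection into $W$ with probability tending to one. On the exceptional events take $\mathcal R_n=\emptyset$. By Young's inequality, the norm of the array
$$\big(0,(c*y^>)_i^\top\big)^\top-\sum_{l\in\mathcal R_n}z_l\mathbf 1\{\iota(l)=i\}$$
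is at most
$$C\sum_{m\le m_n}|y_{i_m}-J_m|+C\Big(\sum_{m>s_n}J_m^2\Big)^{1/2}+C\lambda_1^{s_n}\Big(\sum_mJ_m^2\Big)^{1/2}=o_P(1).$$

It remains to verify (8) for $(N^{-1/2},(c*y^\le)_i^\top)^\top$. Its maximum is at most $N^{-1/2}+C\eta_n$. For each $j$, the sum $\sum_iw(v_i)(y^\le_{i-1-j})^2$ has variance $O(\eta_n^2)$, and its mean tends to $\sigma^2\int_I w$ by (10).

For the cross terms, the Cauchy–Schwarz inequality gives, for every $x>0$,
$$\sqrt N\,E|y_i^\le|\le x\sqrt N/a_n+\{NE(y_i^\le)^2\,P(|\varepsilon_1|>x)\}^{1/2}.$$
Letting $n\to\infty$ and then $x\to\infty$ shows that $\sqrt N E|y_i^\le|\to0$. Consequently
$$\sum_iN^{-1/2}|y^\le_{i-1-j}|\qquad\text{and}\qquad\sum_i|y^\le_{i-1-j}\,y^\le_{i-1-j'}|\quad(j\ne j')$$
tend to zero in $L^1$. All these sums are bounded in $L^1$ uniformly in $j$ and $j'$, and $\sum_j|c_j|<\infty$. Summing over the lags gives (8) with $G=\operatorname{diag}(1,\sigma^2\Sigma)$. ∎

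**3rd step: conclusion.** Let $P_\Pi$ be the law of $h^\star$ given $\Pi$. In (8) it suffices to consider a countable dense set of functions $w$ containing the constant one. Every subsequence therefore has a further subsequence along which, almost surely, Lemma 5(b) and (c) hold under the conditional law given $\mathcal A_n$.

Lemma 4 then applies to $L_n(\cdot;\xi,\varepsilon')$. Since $|\bar\rho(e,t)|\le|t|$, Lemma 5(c) transfers its conclusion to $L_n(\cdot;\xi,\varepsilon)$. Lemma 3 and the convexity lemma give
$$\operatorname{Law}(\hat h_n\mid\mathcal A_n)\Rightarrow P_\Pi\quad\text{in probability}.\tag{12}$$
Taking expectations and evaluating at $v=0$ proves the theorem. ∎

### 5.3 Proof of the Corollary

Let $T_n$ be the Taylor polynomial of degree $k$ of $v\mapsto\theta(u+bv)$. Put $\bar g(v)=v^{k+1}\theta^{(k+1)}(u)/(k+1)!$. Then $g_n=b^{k+1}D_n\bar g_n$, where $\bar g_n\to\bar g$ uniformly. When $a_nb^{k+1}=O(1)$, we may pass to subsequences along which $b^{k+1}D_n$ converges.

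If $\nu=0$, the normal equations of (4) give
$$h^\star(0)=\int_IK^*g+\frac{\sqrt{\tau(1-\tau)}}{f_0}\,G^{-1/2}\int_IK^*\,dB.$$
This proves (5).

In (ii), the attraction condition gives $P(|\varepsilon_1|>x)=o\{\Psi(1/x)\}$. Hence $\nu=0$ and $\sigma=1$, and the same formula applies. In (iii), regular variation gives $\nu$, and Karamata's theorem gives $\sigma=0$. The criterion then splits into independent intercept and slope parts. In (iv), Theorem 1 along subsequences shows that $a_n\{\hat\phi(u)-\phi(u)\}$ is tight, while $\sqrt N/a_n\to0$.

It remains to treat finite variance with $Ns^2\to\infty$, where $s=b^{k+1}$. The polynomial $(\hat q-T_n)/s$ minimises
$$(Ns^2)^{-1}\sum_WK(v_i)\bar\rho(\varepsilon_i,t_i),\qquad t_i=sU_i^\top(h-\bar g_n)(v_i).$$
The martingale part is $O_P\{(Ns^2)^{-1/2}\}$. The conditional mean of $\bar\rho(\varepsilon_i,t_i)$ is $M(t_i)$, where $M(t)=\int_0^t(F-\tau)$.

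By (9) and the bound $|M(t)-M(t')|\le C(|t|+|t'|)|t-t'|$, we may replace $U_i$ by $U_i(u)$ in the conditional means. The ratio $M(t)/t^2$ is bounded and tends to $f_0/2$ at zero. Dominated convergence and (8) show that the criterion converges in probability to
$$\frac{f_0}2\int_IK\,(h-\bar g)^\top\Gamma(u)(h-\bar g).$$
Its minimiser equals $\mathcal B$ at zero, and the convexity lemma completes the proof. ∎

### 5.4 Proof of Theorem 2

Put $b^\circ=r_n^{1/\beta}$. By (6), $b^\circ\to0$, $nb^\circ\to\infty$ and $n\Psi(r_n)\to\infty$.

**1st step: deterministic bandwidths.** Let $b\asymp b^\circ$. We can take $a_n\asymp1/r_n$, so that $b^\beta D_n$ is bounded. Take any sequence of functions in $\mathcal H$, and let $T_n$ be the Taylor polynomial of degree $k_\beta$. The Hölder condition makes the $g_n$ uniformly bounded and equicontinuous.

Every subsequence thus has a further subsequence along which $\theta(u)$, $g_n$ and the measures in (3) converge. By Theorem 1, $\{\hat\phi(u)-\phi(u)\}/r_n$ is tight. Since the sequence in $\mathcal H$ was arbitrary, (i) holds for the bandwidth $b$.

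**2nd step: the selected bandwidth.** Lemma 1(b) gives $E\hat\Psi(r_n)\le C\Psi(r_n)$. Conversely, (1) gives $|\varepsilon_i|\le C(1+\sum_{j=0}^p|X_{i-j}|)$, and hence
$$\frac1{n_0}\sum_{i\le n_0}\min(r_n^2\varepsilon_i^2,1)\le C\hat\Psi(r_n).$$
The left side, divided by $\Psi(r_n)$, has mean one and variance at most $1/\{n_0\Psi(r_n)\}\to0$.

For each $\epsilon>0$ there is therefore $R$ such that $1/R\le\hat\Psi(r_n)/\Psi(r_n)\le R$ with probability at least $1-\epsilon$, uniformly over $\mathcal H$ for large $n$. On this event, monotonicity of $\hat\Psi$ gives
$$b^\circ/R\le\hat b\le2Rb^\circ.\tag{13}$$
This interval contains a bounded number of dyadic bandwidths. A union bound and the first step prove (i).

**3rd step: the lower bound.** Assumption 4 implies
$$\int\big\{\sqrt{f(x-t)}-\sqrt{f(x)}\big\}^2dx\le\min(\mathcal It^2/4,\,2).\tag{14}$$
Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le\chi(0)=1$. Let $\theta^0\equiv0$. Let $\theta^1$ have $\phi_j(t)=2\delta r_n\chi\{(t-u)/b^\circ\}$ and all other coordinates zero. Its Hölder norm is at most $C\delta$, and it tends to zero uniformly. So $\theta^1\in\mathcal H$ for small $\delta$ and large $n$.

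Let $P_0$ and $P_1$ be the laws of the data. Their conditional densities for $X_i$ differ by the predictable shift $t_i=\phi_j(i/n)X_{i-j}$. Write $H_i^2$ for the left side of (14) at $t=t_i$. Lemma 1(b), Assumption 2 and (6) give
$$E_0\sum_iH_i^2\le Cnb^\circ\Psi(2\delta r_n)\le C\delta^\gamma.$$

We now stop the Hellinger process, as in Jacod and Shiryaev (2003, Chapter V). For $\epsilon\in(0,1)$, let $\tilde P$ use the shift $t_i$ as long as $\sum_{s\le i}H_s^2\le\epsilon$, and no shift afterwards. Write $\tilde H_i$ for the stopped distances.

The Hellinger affinity of $P_0$ and $\tilde P$ is the expectation of $\prod_i(1-\tilde H_i^2/2)$ under the law whose conditional densities are the normalised geometric means of theirs. It is therefore at least $1-\epsilon/2$, and so $d_{TV}(P_0,\tilde P)\le\sqrt\epsilon$.

The laws $\tilde P$ and $P_1$ agree on the event $\{\sum_iH_i^2\le\epsilon\}$. Its complement has $\tilde P$-probability at most $\sqrt\epsilon+C\delta^\gamma/\epsilon$. Hence
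$$d_{TV}(P_0,P_1)\le2\sqrt\epsilon+C\delta^\gamma/\epsilon\le1/2$$
for $\epsilon=1/64$ and small $\delta$. The two values of $\phi_j(u)$ differ by $2\delta r_n$. For any estimator, the two probabilities of an error of at least $\delta r_n$ therefore sum to at least $1/2$. ∎

### 5.5 Proof of Theorem 3

Passing to subsequences, we may assume (3). We use the construction of Lemma 5, with $g=0$.

**1st step: the bootstrap limit.** Since $\hat\varepsilon_i-\varepsilon_i=-\xi_i^\top(\hat h_n-g_n)(v_i)$, Theorem 1 gives $\|\hat\varepsilon-\varepsilon\|=O_P(1)$.

Put $s=N^{-1/5}$. Replacing the residuals by the innovations changes the density estimate by $O_P(s^{-2}N^{-1/2})$, uniformly. Integration by parts and the uniform $O_P(N^{-1/2})$ bound for the empirical distribution function show that the resulting estimate is uniformly within $O_P(s^{-1}N^{-1/2})$ of its mean. That mean converges uniformly to $f$, because $\int|f'|\le\sqrt{\mathcal I}$ makes $f$ uniformly continuous.

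Thus the density estimate converges uniformly to $f$ in probability. By Scheffé's lemma it also converges in $L^1$, and since $f(0)>0$, its $\tau$-quantile tends to zero.

Along a further subsequence, almost surely, the bootstrap error laws satisfy (F) and the realised designs satisfy (D) as nonrandom arrays. Lemma 4 with $g_n=0$ and the convexity lemma give
$$\operatorname{Law}(D_nq^*\mid\text{data})\Rightarrow P_\Pi\quad\text{in probability}.\tag{15}$$
This proves the statements on length in (i).

**2nd step: the limit has no atoms.** Fix one of these realised sequences of designs, and give it fresh errors $e_i$, i.i.d. with law $F$. Let $\tilde h(e)$ be a measurable minimiser of $L_n(\cdot;\xi,e)$ with $g_n=0$. For a constant polynomial $d$, put $e_i^d=e_i+\xi_i^\top d$. Then $\tilde h(e^d)-d$ minimises the same criterion as $\tilde h(e)$.

By Lemma 4 and the convexity lemma, the laws of $\tilde h(e)$ and $\tilde h(e^d)$ converge to $P_\Pi$ and to its translate by $d$, respectively. By (14) and independence,
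$$d_{TV}\{\operatorname{Law}(e),\operatorname{Law}(e^d)\}\le C\|\xi\|\,|d|\le C_\Pi|d|.$$
Total variation is lower semicontinuous under weak convergence. So $P_\Pi$ is within $C_\Pi|d|$ of its translate by $d$.

If a coordinate of $h^\star(0)$ had a conditional atom, every nearby point would be an atom of at least half that mass. This is impossible. The conditional distribution function $H_\Pi$ of $h_j^\star(0)$ is therefore continuous.

**3rd step: coverage.** Let $Y_n$ be the $j$th coordinate of $\hat h_n(0)$, and put $Y_n^*(x)=(D_n)_{jj}\,t_j^*(x)$. By (12), $H_\Pi(Y_n)$ is asymptotically uniform given $\mathcal A_n$. By (15) and Pólya's theorem, $H_\Pi\{Y_n^*(x)\}\to_Px$ for $x\in(0,1)$.

Coverage is the event $Y_n^*(\pi/2)\le Y_n\le Y_n^*(1-\pi/2)$. It lies between the two events obtained by applying $H_\Pi$ to all three terms, with strict and with weak inequalities. Its conditional probability given $\mathcal A_n$ therefore tends to $1-\pi$. In particular,
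$$P\{\theta_j(u)\in\mathcal C_j\mid\text{data before }W\}\to_P1-\pi.\tag{16}$$
This statement involves neither the construction nor the subsequence, so it holds along the full sequence. This proves (i).

For (ii), every deterministic $b\asymp b^\circ$ has $b^\beta D_n$ bounded. The assumed expansion then gives $g_n\to0$, so (16) applies. Since $u_0<u$, the event $\{\hat b=b\}$ is determined by the data before the window. Thus
$$P\{\theta_j(u)\in\mathcal C_j,\ \hat b=b\}=(1-\pi)P(\hat b=b)+o(1).$$
The proof of (13) uses only boundedness and stability of $\theta$, so (13) holds here too. Sum the last display over the boundedly many dyadic bandwidths in (13), and let $\epsilon\to0$. The same finite union, together with (i), shows that the intervals for the slopes have length $O_P(r_n)$. ∎
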